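# Generalized Regularized Dual Averaging and its Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-thresholded dual averaging is a standard way to train sparse models, but its known sparsity guarantees presuppose that the limiting model is sparse. We show that a Gaussian initializer removes this requirement, together with all eigenvalue and incoherence conditions. Let the loss be nonnegative, convex and $\beta$-smooth along each coordinate, and let some $\epsilon$-optimal model have $\ell_1$ norm $R$. Then generalized regularized dual averaging (gRDA) reaches average excess risk $O(\epsilon)$, while every iterate has $O(\beta R^2/\epsilon)$ nonzero coefficients, up to logarithmic factors. No estimator can improve this trade-off by more than those factors. By contrast, the zero initializer and the exact Lasso solution can give fully dense models. For smooth non-convex losses, including deep neural networks, we prove that the number of weights that are ever nonzero during training is polylogarithmic in the number of parameters. All bounds are non-asymptotic.

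## 1. Introduction

Over-parametrized models are convenient to train and costly to deploy. A popular remedy is to make them sparse during training. Given a loss $f(w;Z)$, data $Z_1,Z_2,\dots$ and a step size $\gamma>0$, one accumulates stochastic gradients and thresholds the sum:

$$
w_n=S_{g_n}(v_n),\qquad v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{n+1}). \tag{gRDA}
$$

Here $w_n,v_n\in\mathbb R^d$, the thresholds $g_n\ge0$ are deterministic, and $S_g(v)_j=\operatorname{sgn}(v_j)(|v_j|-g)_+$. This is the $\ell_1$ case of the gRDA of Chao and Cheng (2019). The choice $g_n=\lambda\gamma n$, $v_0=0$ is the RDA of Xiao (2010) with constant step size. A constant $g_n$ gives the stochastic linearized Bregman iteration (Bungert et al., 2022). Chao and Cheng use a random $v_0$ and recommend

$$
g_n=c\gamma^{1/2}(n\gamma)^\mu . \tag{1.1}
$$

They observed that this sparsifies a neural network with little loss of accuracy, and they proposed a provable sparsification method as a goal.

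The basic question is how many coefficients of $w_n$ are nonzero. McMahan (2010) had already identified quantitative sparsity bounds for such algorithms as a difficult open direction. Support recovery theory answers the question when the target is sparse and the design is favorable. An over-parametrized model has redundant features, however, and its best parameter vector may have no zeros at all.

Our first contribution answers the question for smooth convex losses, up to logarithmic factors. Write $L(w)=\mathbb Ef(w;Z)$. If an $\epsilon$-optimal vector has $\ell_1$ norm at most $R$, then suitably tuned gRDA with a Gaussian initializer satisfies

$$
\frac1N\sum_{n<N}L(w_n)-\inf L\le12\epsilon,\qquad 
\max_{n\le N}\|w_n\|_0\le C\,\frac{\beta R^2}{\epsilon}\,\log^3\frac{2dN}{\delta} \tag{1.2}
$$

with probability at least $1-2\delta$ (Corollary 3.3). The order $\beta R^2/\epsilon$ is optimal among all estimators. With $v_0=0$, every useful iterate can have $d$ nonzero entries, whatever the tuning (Theorem 4.1). Thus the initializer is itself a cause of sparsity.

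Our second contribution concerns non-convex losses. Bounds on the first two partial derivatives suffice to make the union of the supports of *all* iterates polylogarithmic in $d$ (Theorem 3.7). This applies to smooth neural networks of any fixed depth and arbitrary widths (Corollary 5.1).

Both results rest on one mechanism. Independent Gaussian coordinates cannot crowd at a threshold: among those that come close to it, a constant fraction pass it by a definite margin. Few coordinates can pass by that margin, because $w_n$ has bounded norm. The difficulty is that the accumulated gradients depend on the initializer, and could in principle steer many coordinates to the threshold. We exclude this by showing that the whole gradient path has a short approximate description.

Section 2 states the counting principle and Section 3 gives the main theorems. Section 4 treats regression and lower bounds, and Section 5 treats neural networks. All proofs are in the supplementary material that follows the references.

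**Related works.** Steinhardt, Wager and Liang (2014) control the support of a proximal form of dual averaging, for sparse targets under an irrepresentability condition. Osher et al. (2016) use a condition of the same type for Bregman dynamics. Lee and Wright (2012) show that RDA eventually identifies the support of a nondegenerate penalized minimizer. Fadili et al. (2019) obtain an enlarged support without nondegeneracy for related methods. These limiting supports may have size $d$. Chao and Cheng (2019) treat support recovery for a diagonal Hessian, and Chao et al. (2020) describe the direction in which gRDA prunes. Both let $\gamma\to0$ with $d$ fixed. Bungert et al. (2022) prove convergence results and demonstrate sparsity experimentally. We know of no earlier bound like (1.2) for these algorithms.

The order $\beta R^2/\epsilon$ goes back to Maurey (Pisier, 1981). It is attained by random sparsification, greedy selection and Frank–Wolfe methods (Shalev-Shwartz, Srebro and Zhang, 2010; Jaggi, 2013). Those methods are sparse by construction, as is the sampled perturbed-leader method of Hazan and Minasyan (2020). What is new here is that thresholding attains this order although nothing in the update limits the support.

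Several ingredients have precedents. Kalai and Vempala (2005) use random perturbations to make near-ties rare, and Meinshausen and Bühlmann (2010) randomize the Lasso penalty. Lemma 3.1 adapts the idea of building covers from perceptron updates (Zhang, 2002). Lemma 3.6 uses Maurey sampling and is in the spirit of the low-complexity gradients of Chatterjee and Dembo (2016).

**Notations.** The run has $N\ge1$ steps, and $T=N\gamma$. Put $f_n=f(\cdot;Z_{n+1})$, $A_n=\{j:w_{n,j}\ne0\}$ and $\|w_n\|_0=|A_n|$. The closed $\ell_1$ ball of radius $R$ is $\mathbb B_R$. For $\lambda\ge0$, let $L_\lambda=L+\lambda\|\cdot\|_1$ and $L_\lambda^*=\inf L_\lambda$. Throughout, $d\ge2$, $0<\delta\le1/2$, and

$$
\Lambda_0=\log(2d/\delta),\qquad \Lambda=\log(2dN/\delta),
$$

so that $\Lambda\ge\Lambda_0>2$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2. Random initializer and a counting principle

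Fix a scale $s>0$ and define the margin

$$
\theta=\frac{s}{12\sqrt{2\Lambda_0}} .
$$

The following condition is in force throughout.

**(I)** There is $\xi\sim\mathcal N(0,s^2I_d)$ such that $\|v_0-\xi\|_\infty\le\theta$ and $(\xi,v_0)$ is independent of the data.

The main case is $v_0=\xi$. The tolerance $\theta$ is used only for Corollary 3.5.

Write $p_n=\gamma\sum_{i<n}\nabla f_i(w_i)$, so that $v_n=v_0-p_n$. A *code* is a countable family of paths $q=(q_0,\dots,q_N)$ in $\mathbb R^d$, with lengths satisfying $\sum_q e^{-\operatorname{len}(q)}\le1$. A code may depend on the data, but not on the initializer.

**Lemma 2.1** (No crowding at the threshold). *Assume (I) and fix a code. With probability at least $1-\delta$, we have $\|v_0\|_\infty\le2s\sqrt{\Lambda_0}$, and the following holds. For every nonempty integer interval $I\subset[0,N]$ and every codeword with $\max_{n\in I}\|p_n-q_n\|_\infty\le\theta$,*

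$$
\#\Big\{j:\max_{n\in I}\big(|v_{n,j}|-g_n\big)>-\theta\Big\}
\le51\Big(\#\Big\{j:\max_{n\in I}|w_{n,j}|>\theta\Big\}+\operatorname{len}(q)+\Lambda\Big). \tag{2.1}
$$

Section S.1 contains the proof. The left side of (2.1) is at least $|\bigcup_{n\in I}A_n|$. It remains to find short codewords and to count the large coefficients.

## 3. Sparsity analysis of gRDA

Statements about the risk use one more condition.

**(S)** The data are i.i.d. and $L(0)<\infty$.

This includes sampling with replacement from a training set, in which case $L$ is the training loss.

### 3.1. Convex losses

**(C)** Each $f(\cdot;z)$ is nonnegative, convex and differentiable. For some $\beta>0$ and all $w,t,j,z$,

$$
f(w+te_j;z)\le f(w;z)+t\,\partial_jf(w;z)+\beta t^2/2 .
$$

Only the diagonal of the Hessian is restricted. Its smallest eigenvalue may be $0$ and its largest may be $\beta d$.

Let $\operatorname{Br}_i(y,w)=f_i(y)-f_i(w)-\langle\nabla f_i(w),y-w\rangle\ge0$. For a fixed $u\in\mathbb R^d$, put $J_n=\gamma\sum_{i<n}\operatorname{Br}_i(u,w_i)$.

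**Lemma 3.1** (Compression of convex gradient paths). *Under (C) there is a code, depending on $u$ and the data, with the following property. For every $n\le N$, some codeword satisfies*

$$
\max_{i\le n}\|p_i-q_i\|_\infty\le\theta,\qquad \operatorname{len}(q)\le\Lambda\big(1+2\beta TJ_n/\theta^2\big).
$$

The quantity $J_n$ is part of the linearized regret, and the regret is small when the iterates are sparse. Closing this loop gives the first main theorem.

**Theorem 3.2** (Sparsity and accuracy). *Assume (I), (S) and (C). Let $g_n=\lambda\gamma n+b_n$, where $\lambda\ge0$ and $2s\sqrt{\Lambda_0}\le b_0\le\dots\le b_N$. Fix $u\in\mathbb R^d$ and $B>0$ with*

$$
B\ge\tfrac12\|u\|_2^2+2b_N\|u\|_1+T\big(L_\lambda(u)-L_\lambda^*\big),
$$

*and put*

$$
K=510\,\Lambda\Big(1+\frac{(1+\beta T)B}{\theta^2}\Big).
$$

*Suppose that*

$$
600\,\gamma\beta K\,(TL_\lambda^*+B)\le\delta B. \tag{3.1}
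$$

*Then, with probability at least $1-2\delta$:*

*(a) $\|w_n\|_0\le K$ for every $n\le N$;*

*(b) $N^{-1}\sum_{n<N}L_\lambda(w_n)\le L_\lambda^*+4B/T$;*

*(c) if $20B\le\theta^2$, then $|A_0\cup\dots\cup A_N|\le K$.*

**Corollary 3.3** (Optimal trade-off). *Assume (I), (S) and (C). Let $0<\epsilon\le\beta R^2$, and suppose that $\|u\|_1\le R$ and $L_\lambda(u)\le L_\lambda^*+\epsilon$. Choose*

$$
T\ge\max\{1/\beta,\ \|u\|_2^2/\epsilon\},\qquad s=\frac{\epsilon T}{8R\sqrt{\Lambda_0}},\qquad 
N\ge C\,\beta T\,\frac{\beta R^2(L_\lambda^*+\epsilon)\Lambda^3}{\delta\epsilon^2},
$$

*and let $g_n=\lambda\gamma n+b_n$ with $b_n$ nondecreasing in $[2s\sqrt{\Lambda_0},4s\sqrt{\Lambda_0}]$. With probability at least $1-2\delta$,*

$$
\frac1N\sum_{n<N}L_\lambda(w_n)\le L_\lambda^*+12\epsilon,\qquad \max_{n\le N}\|w_n\|_0\le C\Lambda^3\frac{\beta R^2}{\epsilon}.
$$

*If also $T\ge CR^2\Lambda_0^2/\epsilon$, the second bound holds for $|A_0\cup\dots\cup A_N|$. In that case the average $N^{-1}\sum_{n<N}w_n$ satisfies both bounds.*

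**Remark 3.4** (Tuning and over-parametrization). The trade-off does not depend on tuning the threshold to $R$. Let $u\ne0$ minimize $L$, put $R=\|u\|_1$, and use a constant threshold $b=2s\sqrt{\Lambda_0}\ge\|u\|_\infty$. Then $B=3bR$ is admissible for every $T$. If $\beta T\ge\max\{1,b/R\}$ and (3.1) holds, the support size is at most $C\Lambda^3\beta TR/b$ and the average excess risk is at most $12bR/T$. Their product is at most $C\Lambda^3\beta R^2$, so the horizon only selects a point on the optimal curve.

If $\|u\|_2^2\le\epsilon/\beta$, Corollary 3.3 allows $T=1/\beta$. For fixed $\delta$, the sample size then matches, up to logarithms, that of dense mirror descent (Srebro, Sridharan and Tewari, 2010). Every problem can be brought to this case by making $\lceil\beta R^2/\epsilon\rceil$ copies of each coordinate and splitting $u$ equally among them. This leaves $\beta$, $R$ and $L_\lambda^*$ unchanged.

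The thresholds above start beyond the range of the initializer. The rule (1.1) starts at zero, so its first iterate is dense. It also yields sparse iterates after an initial phase, with a weaker bound.

**Corollary 3.5** (The Chao–Cheng tuning function). *Assume (I) with $v_0=\xi$, (S), (C) and $\|\nabla f\|_\infty\le G$. Take $u,R,\epsilon,T$ as in Corollary 3.3 with $\lambda=0$. Use (1.1) with $0<\mu<1$, and choose $c$ so that $g_N=\epsilon T/(2R)$. Put*

$$
\kappa=2+68\Lambda_0GR/\epsilon,\qquad n_0=\lfloor N\kappa^{-1/(1-\mu)}\rfloor,\qquad s=g_{n_0}/(2\sqrt{\Lambda_0}).
$$

*There is $N_0$, polylogarithmic in $d$, such that for $N\ge N_0$, with probability at least $1-2\delta$,*

$$
\frac1{N-n_0}\sum_{n_0\le n<N}L(w_n)\le\inf L+24\epsilon,\qquad 
\max_{n_0\le n\le N}\|w_n\|_0\le C\Lambda^3\kappa^{2\mu/(1-\mu)}\frac{\beta R^2}{\epsilon}.
$$

The results of this subsection are proved in Section S.2.

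### 3.2. Non-convex losses

We now replace convexity by local bounds on derivatives.

**(N)** Each $f(\cdot;z)$ is continuously differentiable. For some $R,G,\beta>0$, all $z$ and all $w,w'\in\mathbb B_{2R}$,

$$
\|\nabla f(w;z)\|_\infty\le G,\qquad \|\nabla f(w;z)-\nabla f(w';z)\|_\infty\le\beta\|w-w'\|_1 .
$$

**Lemma 3.6** (Compression of non-convex gradient paths). *Under (N) there is a code whose lengths are all at most*

$$
C\Lambda^2(1+GT/\theta)^2(1+\beta RT/\theta)^2,
$$

*with the following property. Whenever $n\le N$ and $w_0,\dots,w_{n-1}\in\mathbb B_R$, some codeword satisfies $\max_{i\le n}\|p_i-q_i\|_\infty\le\theta$.*

**Theorem 3.7** (Sparsity without convexity). *Assume (I) and (N), and let $g_n$ be nondecreasing. For a sufficiently large absolute constant $C_0$, put*

$$
K=C_0\Big(1+\frac{GT}\theta\Big)^2\Big\{\frac R\theta+\Lambda^2\Big(1+\frac{\beta RT}\theta\Big)^2\Big\}.
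$$

*(a) For any data sequence and any step size, the following holds with probability at least $1-\delta$. For every $n\le N$ such that $w_0,\dots,w_n\in\mathbb B_R$, we have $|A_0\cup\dots\cup A_n|\le K$.*

*(b) Assume also (S), $f\ge0$ and $g_0\ge2s\sqrt{\Lambda_0}$. Suppose that the increments $g_n-g_{n-1}$ are nonincreasing and at least $\lambda\gamma>0$, and that $R\ge1+(L(0)+1)/\lambda$. Suppose finally that*

$$
\gamma\beta K\le1,\qquad \nu:=3GT\sqrt{\Lambda_0/N}\le\tfrac12\min\big\{\theta,\ K^{-1},\ R^{-1},\ (T\beta^2K^3)^{-1/2}\big\}. \tag{3.2}
$$

*Then, with probability at least $1-2\delta$, all iterates lie in $\mathbb B_R$ and $|A_0\cup\dots\cup A_N|\le K$.*

*(c) In the setting of (b), split $w=(a,W)$ and suppose that $L$ is convex in the block $a$. Fix $u$ with $\|u\|_1\le R$. With probability at least $1-3\delta$, the conclusions of (b) hold and*

$$
\frac1N\sum_{n<N}\big\{L(a_n,W_n)-L(u,W_n)\big\}\le\frac{\frac12\|u\|_2^2+2g_N\|u\|_1+2}{T}.
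$$

Both results are proved in Section S.3. For fixed $T$, condition (3.2) holds for all large $N$, because $K$ grows only polylogarithmically in $N$.

## 4. Online regression with an arbitrary design

Let $Y=X^\top w^*+\varepsilon$, where $\|X\|_\infty\le1$, $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E\varepsilon^2<\infty$. The loss $(Y-X^\top w)^2/2$ satisfies (C) with $\beta=1$. With $H=\mathbb E[XX^\top]$ and $\|w^*\|_1\le R$, Corollary 3.3 for $\lambda=0$ gives

$$
\frac1N\sum_{n<N}(w_n-w^*)^\top H(w_n-w^*)\le24\epsilon,\qquad \max_{n\le N}\|w_n\|_0\le C\Lambda^3R^2/\epsilon .
$$

Nothing further is assumed about $H$ or the support of $w^*$. Corollary 3.3 also covers logistic regression, with $\beta=1/4$.

The next result shows that the rate cannot be improved and that the initializer cannot be dropped. Part (a) is classical; compare Shalev-Shwartz, Srebro and Zhang (2010).

**Theorem 4.1** (Lower bounds).

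*(a) Let $H=I_d$ with $d\ge2k$, and let $w^*$ have $2k$ entries equal to $R/(2k)$ and the rest zero. Every $w$ with $\|w\|_0\le k$ has excess risk at least $R^2/(8k)$.*

*(b) Let $H=(\mathbf 1\mathbf 1^\top+I_d)/2$ and $w^*=R\mathbf 1/d$. For every $\lambda\ge0$, the minimizer of $L_\lambda$ either has $d$ nonzero entries or has excess risk at least $R^2/4$. The same alternative holds for every iterate of (gRDA) with $v_0=0$ and exact gradients, for all $\gamma$ and $(g_n)$.*

*(c) If $X=\pm\mathbf 1$ and $w^*=R\mathbf 1/d$, this alternative holds for every iterate of (gRDA) with $v_0=0$ and stochastic gradients.*

The proof is given in Section S.4.

## 5. Deep neural networks

Consider a network with $D\ge1$ hidden layers of arbitrary widths:

$$
x^{(0)}=x,\qquad x^{(l)}=\phi\big((W_l^\circ+W^{(l)})x^{(l-1)}\big),\qquad h(w;x)=a^\top x^{(D)} .
$$

All of $w=(a,W)$, where $W=(W^{(1)},\dots,W^{(D)})$, is trained by (gRDA). The matrices $W_l^\circ$ are fixed. Taking them to be zero trains a sparse network from scratch, while random or pretrained $W_l^\circ$ give sparse updates of a base network. The loss is $f=\psi(h(w;X),Y)$.

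**(D)** $\|X\|_\infty\le1$. The activation is $C^2$ with $|\phi|,|\phi'|,|\phi''|\le1$. The spectral norms of $W_2^\circ,\dots,W_D^\circ$ are at most $\omega$. Each $\psi(\cdot,y)$ is nonnegative, convex and $C^2$, with $|\psi'|\le1$, $\psi''\le1$ and $\psi(0,y)\le1$.

Sigmoid and tanh networks with the logistic loss are examples.

**Corollary 5.1** (Sparse training of wide networks). *Assume (I), (S) and (D). Let $0<\epsilon\le1\le\rho$, and fix output weights $u$ with $\|u\|_1\le\rho$. Use*

$$
\gamma=\frac{\rho^2}{\epsilon N},\qquad s=\frac{\rho}{2\sqrt{\Lambda_0}},\qquad g_n=\rho\Big(1+\frac nN\Big).
$$

*There are absolute constants $C_1,C_2$ such that the following holds with $P=(2+\omega+\rho/\epsilon)^{C_1D}$. If $N\ge P^{C_2}\Lambda^{19}$, then with probability at least $1-3\delta$,*

$$
|A_0\cup\dots\cup A_N|\le P\Lambda^6,\qquad \frac1N\sum_{n<N}L(w_n)\le L(u,0)+7\epsilon+P\|u\|_2 .
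$$

This is proved in Section S.4. The widths enter only through $\Lambda$. Training only the weights in $A_0\cup\dots\cup A_N$, with the same initializer and data, reproduces the run exactly. In this sense the run contains a winning ticket (Frankle and Carbin, 2019) of polylogarithmic size.

The benchmark $L(u,0)$ is the risk of a dense output layer on the base features. It is informative when the base is rich, but not when $W^\circ=0$. For example, let $D=1$, and let the rows $\zeta_1,\dots,\zeta_m$ of $W_1^\circ$ be i.i.d. For a target $h^*(x)=\mathbb E[\alpha(\zeta)\phi(\zeta^\top x)]$ with $\mathbb E|\alpha(\zeta)|<\rho$, take $u_i=\alpha(\zeta_i)/m$. By the law of large numbers, $\|u\|_1\le\rho$ eventually, $\|u\|_2\to0$, and $L(u,0)$ tends to the risk of $h^*$. For large $m$, gRDA on both layers therefore comes within $8\epsilon$ of that risk on average, while using at most $P\Lambda^6$ of the $m$ neurons.

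## 6. Discussion and future works

The sparsity of gRDA does not require a sparse truth. A Gaussian initializer converts control of a norm into control of the support. For smooth convex losses this conversion is optimal up to logarithms.

Several questions remain open. We obtain the optimal order only when the initial threshold dominates the initializer, and we do not know whether the extra factor in Corollary 3.5 is necessary. The exponents in Theorem 3.7 are not claimed to be sharp, and the theorem does not assert global optimality for non-convex losses. Condition (D) excludes ReLU activations. It would also be useful to know when gradient noise alone can play the role of the initializer.

# Supplementary material

## S.1. Proof for Section 2

**Proof of Lemma 2.1.** Condition on the data, so that the code is deterministic.

**Step 1. A Gaussian tail comparison.** Let $\bar\Phi$ be the standard normal tail, $r=\sqrt{2\Lambda_0}>2$ and $h=6\theta/s=1/(2r)$. Since $\bar\Phi(r)\le\frac12e^{-\Lambda_0}=\delta/(4d)$, we have $\|\xi\|_\infty\le sr$ with probability at least $1-\delta/2$. On this event, $\|v_0\|_\infty\le sr+\theta\le2s\sqrt{\Lambda_0}$.

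The normal hazard rate at $x$ is at most $x_++1$. For $x\le r$, it follows that $\log\{\bar\Phi(x)/\bar\Phi(x+h)\}\le h(r+h+1)\le1$. For $x>r$, we have $\bar\Phi(x)\le\delta/(4d)$. Hence

$$
\bar\Phi(x)\le e\,\bar\Phi(x+h)+\delta/(4d)\qquad\text{for all }x\in\mathbb R. \tag{S.1}
$$

**Step 2. One codeword and one interval.** Fix $q$ and $I$, and put

$$
m_j=\max_{n\in I}\big(|\xi_j-q_{n,j}|-g_n\big)=\max\{\xi_j-a_j^+,\,-\xi_j-a_j^-\},\qquad a_j^\pm=\min_{n\in I}(g_n\pm q_{n,j}).
$$

The $m_j$ are independent. Applying (S.1) to each of the two tails gives

$$
\mathbb P(m_j>-3\theta)\le2e\,\mathbb P(m_j>3\theta)+1/d .
$$

Thus $X=\#\{j:m_j>-3\theta\}$ and $Y=\#\{j:m_j>3\theta\}$ satisfy $\mathbb EX\le6\mathbb EY+1$.

Each of $X,Y$ is a sum of independent indicators, so $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. By Markov's inequality, with probability at least $1-2e^{-t}$ we have both $X\le2\mathbb EX+t$ and $\mathbb EY\le2Y+2t$. These imply

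$$
X\le24Y+25t+2. \tag{S.2}
$$

**Step 3. All codewords and intervals.** Take $t=\operatorname{len}(q)+2\Lambda$. There are at most $4N^2$ intervals, so (S.2) fails for some pair $(q,I)$ with probability at most $8N^2e^{-2\Lambda}\le\delta/2$.

If $\|p_n-q_n\|_\infty\le\theta$ on $I$, then $\|v_n-(\xi-q_n)\|_\infty\le2\theta$ on $I$. The count on the left of (2.1) is then at most $X$, and the count on the right is at least $Y$. Now (2.1) follows from (S.2) and $\Lambda>2$. ∎

## S.2. Proofs for Section 3.1

**Proof of Lemma 3.1.** Put $\eta=\theta/(\beta T)$, and start from the constant sequence $y_0=\dots=y_{N-1}=u$. A *move* is a triple $(j,t,\sigma)$ with $1\le j\le d$, $1\le t\le N$ and $\sigma=\pm1$. It adds $\sigma\eta e_j$ to $y_i$ for every $i<t$. A word of $m\ge0$ moves produces a sequence $y$, and hence a path

$$
q_t=\gamma\sum_{i<t}\nabla f_i(y_i).
$$

Give this path length $(m+1)\Lambda$. Since $\sum_m(2dN)^me^{-(m+1)\Lambda}\le2e^{-\Lambda}\le1$, these paths form a code. It does not depend on the initializer.

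Fix $n$ and consider $\mathcal J(y)=\gamma\sum_{i<n}\operatorname{Br}_i(y_i,w_i)$. It is nonnegative and initially equals $J_n$. Suppose that $|q_{t,j}-p_{t,j}|>\theta$ for some $j$ and some $t\le n$. Apply the move $(j,t,\sigma)$ with $\sigma=-\operatorname{sgn}(q_{t,j}-p_{t,j})$. By (C), the change in $\mathcal J$ is at most

$$
\sigma\eta\,(q_{t,j}-p_{t,j})+\frac{\beta T\eta^2}2\le-\frac{\theta^2}{2\beta T}.
$$

Repeating this, we reach a word with no violation after at most $2\beta TJ_n/\theta^2$ moves. ∎

The next lemma is the usual dual averaging inequality, with the second-order term restricted to the active coordinates, as in Steinhardt, Wager and Liang (2014). Put

$$
k_n=\max_{i\le n}\|w_i\|_0,\qquad Q_n=\gamma^2\sum_{i<n}\|\nabla f_i(w_i)\|_\infty^2 .
$$

**Lemma S.1.** *Suppose that $\|v_0\|_\infty\le g_0$ and $g_{i+1}-g_i\ge\lambda\gamma\ge0$ for all $i<N$. For all $u$ and $n\le N$,*

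$$
\tfrac12\|w_n-u\|_2^2+\gamma\sum_{i<n}\big\{\langle\nabla f_i(w_i),w_i-u\rangle+\lambda\|w_i\|_1\big\}\le\tfrac12\|u\|_2^2+(g_0+g_n)\|u\|_1+k_nQ_n .
$$

*The inequality remains true when the vectors are restricted to any block of coordinates. Convexity is not needed.*

**Proof.** The scalar function $x\mapsto\frac12S_g(x)^2$ has the 1-Lipschitz derivative $S_g$. If $w_{i+1,j}\ne0$, then $|S_{g_i}(v_{i+1,j})|=|w_{i+1,j}|+g_{i+1}-g_i$. Therefore

$$
\tfrac12w_{i+1,j}^2+\lambda\gamma|w_{i+1,j}|\le\tfrac12S_{g_i}(v_{i+1,j})^2\le\tfrac12w_{i,j}^2-\gamma w_{i,j}\partial_jf_i(w_i)+\tfrac12\gamma^2\{\partial_jf_i(w_i)\}^2 .
$$

If $j\notin A_i\cup A_{i+1}$, the inequality between the outer expressions holds without the last term, since both sides then vanish. Sum over $j$ and $i<n$, using $w_0=0$ and $|A_i\cup A_{i+1}|\le2k_n$. This gives

$$
\tfrac12\|w_n\|_2^2+\gamma\sum_{i<n}\big\{\langle\nabla f_i(w_i),w_i\rangle+\lambda\|w_i\|_1\big\}\le k_nQ_n .
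$$

It remains to add

$$
-\gamma\sum_{i<n}\langle\nabla f_i(w_i),u\rangle=\langle v_n-v_0,u\rangle\le\langle w_n,u\rangle+(g_0+g_n)\|u\|_1 .
$$

For a block, sum only over its coordinates. ∎

**Proof of Theorem 3.2.** Define

$$
\mathcal E_n=\tfrac12\|w_n-u\|_2^2+J_n+\gamma\sum_{i<n}\{L_\lambda(w_i)-L_\lambda^*\},
$$

$$
M_n=\gamma\sum_{i<n}\{f_i(w_i)-f_i(u)-L(w_i)+L(u)\}.
$$

All three terms of $\mathcal E_n$ are nonnegative. Let $\Omega_1$ be the event of Lemma 2.1 for the code of Lemma 3.1.

**Step 1. Two inequalities on $\Omega_1$.** We have $\langle\nabla f_i(w_i),w_i-u\rangle=\operatorname{Br}_i(u,w_i)+f_i(w_i)-f_i(u)$. Insert this into Lemma S.1, and use $g_n=\lambda\gamma n+b_n$ and the definition of $B$. The result is

$$
\mathcal E_n\le B-M_n+k_nQ_n. \tag{S.3}
$$

Next,

$$
\|w_n\|_2^2\le2\|w_n-u\|_2^2+2\|u\|_2^2\le4(\mathcal E_n+B), \tag{S.4}
$$

so at most $4(\mathcal E_n+B)/\theta^2$ entries of $w_n$ exceed $\theta$ in absolute value. Apply (2.1) with $I=\{n\}$ and the codeword of Lemma 3.1. Since $J_n\le\mathcal E_n$ and $\Lambda>2$,

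$$
\|w_n\|_0\le102\Lambda\Big(1+\frac{(1+\beta T)(\mathcal E_n+B)}{\theta^2}\Big)\le\frac K5\Big(1+\frac{\mathcal E_n}B\Big). \tag{S.5}
$$

**Step 2. The noise up to a stopping time.** In this step we do not condition on $\Omega_1$. Minimizing over $t$ in (C) and using $f\ge0$ gives $\|\nabla f\|_\infty^2\le2\beta f$. Hence $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz in the $\ell_1$ norm, and

$$
f(w)\le2f(u)+\beta\|w-u\|_1^2,\qquad \{f(w)-f(u)\}^2\le\beta\|w-u\|_1^2\{f(w)+f(u)\}. \tag{S.6}
$$

Let $\tau$ be the first $n\le N$ with $\mathcal E_n>4B$ or $\|w_n\|_0>K$, and let $\tau=N$ if there is none. It is a stopping time for $\sigma(\xi,v_0,Z_1,\dots,Z_n)$. Note that $\|u\|_1\le B/\theta\le\sqrt{KB}$. For $i<\tau$, splitting the coordinates into $A_i$ and its complement gives

$$
\|w_i-u\|_1\le\sqrt K\|w_i-u\|_2+\|u\|_1\le4\sqrt{KB}.
$$

Put $U=TL_\lambda^*+B$, so that $TL(u)\le U$. If $\tau\ge1$, then

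$$
\gamma\sum_{i<\tau-1}L(w_i)\le TL_\lambda^*+\mathcal E_{\tau-1}\le4U .
$$

By (S.6) and (3.1), also $\gamma L(w_{\tau-1})\le2U+16\gamma\beta KB\le3U$. Thus $\gamma\sum_{i<\tau}L(w_i)\le7U$ in every case.

Taking conditional expectations term by term, and using $\|\nabla f\|_\infty^2\le2\beta f$ and (S.6), we obtain

$$
\mathbb EQ_\tau\le14\gamma\beta U,\qquad \mathbb EM_\tau^2\le\gamma\beta\cdot16KB\cdot8U .
$$

The process $M_{n\wedge\tau}$ is a martingale. By Markov's and Doob's inequalities, the event

$$
\Omega_2=\Big\{\frac K5Q_\tau\le\frac B2,\quad \max_{n\le\tau}|M_n|\le\frac B2\Big\}
$$

fails with probability at most $(6+512)\gamma\beta KU/B$. This is at most $\delta$ by (3.1).

**Step 3. Conclusion.** Work on $\Omega_1\cap\Omega_2$, and let $\mathcal E^*=\max_{n\le\tau}\mathcal E_n$. By (S.3) and (S.5),

$$
\mathcal E^*\le\tfrac32B+\tfrac12(B+\mathcal E^*).
$$

Therefore $\mathcal E^*\le4B$, and (S.5) gives $k_\tau\le K$. Neither stopping criterion holds at time $\tau$, so $\tau=N$. This proves (a), and (b) follows from $\mathcal E_N\le4B$.

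If $20B\le\theta^2$, then (S.4) shows that no coefficient ever exceeds $\theta$ in absolute value. Apply (2.1) with $I=[0,N]$ to get

$$
\Big|\bigcup_nA_n\Big|\le102\Lambda(1+4\beta TB/\theta^2)\le K .
$$

This proves (c). ∎

**Proof of Corollary 3.3.** The value $B=3\epsilon T$ is admissible, and $\theta=\epsilon T/(96\sqrt2R\Lambda_0)$. Since $\beta T\ge1$ and $\epsilon\le\beta R^2$, we get $K\le C\Lambda\Lambda_0^2\beta R^2/\epsilon$. With $\gamma=T/N$, the condition on $N$ implies (3.1). The inequality $20B\le\theta^2$ holds once $T\ge CR^2\Lambda_0^2/\epsilon$. Now apply Theorem 3.2, and use Jensen's inequality for the average. ∎

**Proof of Corollary 3.5.** Let $\alpha_0=\kappa^{-1/(1-\mu)}\le1/2$ and $\alpha=n_0/N$. For $N\ge2/\alpha_0$, we have $\alpha_0/2\le\alpha\le\alpha_0$ and $\theta=\epsilon T\alpha^\mu/(48\sqrt2R\Lambda_0)$. Since $48\sqrt2<68$,

$$
\|v_{n_0}-\xi\|_\infty\le\alpha TG\le\alpha^\mu TG/\kappa\le\theta .
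$$

Thus the run from time $n_0$ onward satisfies (I), with its data $Z_{n_0+1},\dots,Z_N$. Its initial threshold is $2s\sqrt{\Lambda_0}$ and its horizon lies in $[T/2,T]$.

Apply Theorem 3.2 to this run with $\lambda=0$ and $B=3\epsilon T$. Then $K\le C\Lambda^3\alpha^{-2\mu}\beta R^2/\epsilon$, and the average excess risk is at most $24\epsilon$. Condition (3.1) holds when $N\ge C\beta TK(\inf L+\epsilon)/(\delta\epsilon)$. Since $K$ is polylogarithmic in $d$ and $N$, this gives $N_0$. ∎

## S.3. Proofs for Section 3.2

**Proof of Lemma 3.6.**

**Step 1. Sparse points preserve the gradient on average.** Let $m=\lceil(6\beta RT/\theta)^2\rceil$. Let $\mathcal W$ be the set of averages of $m$ points from $\{0,\pm Re_1,\dots,\pm Re_d\}$, so that $|\mathcal W|\le(2d+1)^m$. For $w\in\mathbb B_R$, draw $m$ of these points independently with mean $w$, and call their average $\tilde w$.

Fix $i$, and put $F(x)=\mathbb Ef_i(\tilde w+x)-f_i(w+x)$ for $x\in\mathbb B_R$, the expectation being over $\tilde w$. Replace the $m$ random points by $w$ one at a time. Each replacement has a first-order term of mean zero and a remainder of at most $\frac\beta2(2R/m)^2$. All points involved lie in $\mathbb B_{2R}$. Hence $|F|\le2\beta R^2/m$.

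The function $\partial_jF$ is $2\beta$-Lipschitz. For $t=R/\sqrt m$, it follows that

$$
|\mathbb E\partial_jf_i(\tilde w)-\partial_jf_i(w)|=|\partial_jF(0)|\le\frac{|F(te_j)-F(-te_j)|}{2t}+\beta t\le\frac{3\beta R}{\sqrt m}\le\frac\theta{2T}. \tag{S.7}
$$

**Step 2. Sampling the times.** Let $m'=\lceil8\Lambda(GT/\theta)^2\rceil$. The code consists of all paths

$$
q_t=\frac T{m'}\sum_{l=1}^{m'}\mathbf 1\{i_l<t\}\nabla f_{i_l}(y_l),\qquad i_l\in\{0,\dots,N-1\},\quad y_l\in\mathcal W .
$$

There are at most $\{N(2d+1)^m\}^{m'}$ of them, so each may be given length $m'(m+1)\Lambda$. This is within the stated bound.

Given $w_0,\dots,w_{n-1}\in\mathbb B_R$, extend this sequence by zeros up to index $N-1$. Draw the pairs $(i_l,y_l)$ independently, with $i_l$ uniform and $y_l$ distributed as $\tilde w$ for $w=w_{i_l}$. By (S.7), $\|\mathbb Eq_t-p_t\|_\infty\le\theta/2$ for $t\le n$. Hoeffding's inequality gives

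$$
\mathbb P\big(|q_{t,j}-\mathbb Eq_{t,j}|>\theta/2\big)\le2\exp\Big(-\frac{m'\theta^2}{8G^2T^2}\Big)\le2e^{-\Lambda}.
$$

Summed over $1\le t\le n$ and $j\le d$, these probabilities total at most $\delta<1$. A suitable codeword therefore exists. ∎

**Proof of Theorem 3.7.** Work on the event of Lemma 2.1 for the code of Lemma 3.6.

**Step 1. Proof of (a).** Suppose that $w_0,\dots,w_n\in\mathbb B_R$. Since the thresholds do not decrease, $|w_{i-1,j}|\ge|w_{i,j}|-\gamma G$ for $1\le i\le n$.

Let $h=1+\lfloor\theta/(2\gamma G)\rfloor$. If $|w_{i,j}|>\theta$, then $|w_{i',j}|>\theta/2$, where $i'$ is the largest multiple of $h$ not exceeding $i$. There are at most $1+2GT/\theta$ multiples of $h$ in $[0,n]$. At each of them, at most $2R/\theta$ coefficients exceed $\theta/2$ in absolute value. Hence (2.1) and Lemma 3.6 give

$$
\#\big\{j:|v_{i,j}|>g_i-\theta\text{ for some }i\le n\big\}\le K. \tag{S.8}
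$$

This proves (a).

**Step 2. Removing the noise.** Assume the conditions of (b). Then $w_0=0$. Let $\tau\ge1$ be the first $n\le N$ with $w_n\notin\mathbb B_R$, or $N$ if there is none. Define

$$
M_n=\gamma\sum_{i<n\wedge\tau}\{\nabla f_i(w_i)-\nabla L(w_i)\}.
$$

The coordinates of this martingale have increments bounded by $2\gamma G$. By the maximal Azuma–Hoeffding inequality, $\max_n\|M_n\|_\infty\le\nu$ outside an event of probability $2de^{-9\Lambda_0/8}\le\delta$. Assume this bound from now on.

For $n\le\tau$, put $\hat v_n=v_n+M_n$ and $\hat w_n=S_{g_n}(\hat v_n)$. Then

$$
\hat v_{n+1}=\hat v_n-\gamma\nabla L(w_n)\qquad(n<\tau).
$$

Let $\bar A$ be the set counted in (S.8) for $n=\tau-1$. Since $\gamma G\le\nu\le\theta/2$, both $w_n$ and $\hat w_n$ are supported in $\bar A$ for all $n\le\tau$. Consequently

$$
\|w_n-\hat w_n\|_1\le K\nu\le\tfrac12,\qquad \|w_\tau\|_1\le R+K\gamma G\le R+\tfrac12 .
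$$

As $R>1$, all these points lie in the interior of $\mathbb B_{2R}$.

**Step 3. Proof of (b).** Write $\hat v_n=\hat w_n+g_nz_n$ with $z_n\in\partial\|\hat w_n\|_1$. For $n<\tau$, put $\Delta=\hat w_{n+1}-\hat w_n$ and $\lambda_{n+1}=(g_{n+1}-g_n)/\gamma$. Monotonicity of the subdifferential gives

$$
\begin{aligned}
-\gamma\langle\nabla L(w_n),\Delta\rangle&=\|\Delta\|_2^2+g_n\langle z_{n+1}-z_n,\Delta\rangle+\gamma\lambda_{n+1}\langle z_{n+1},\Delta\rangle\\
&\ge\|\Delta\|_2^2+\gamma\lambda_{n+1}\big(\|\hat w_{n+1}\|_1-\|\hat w_n\|_1\big).
\end{aligned}
$$

By (N) and $\|\Delta\|_1\le\sqrt K\|\Delta\|_2$,

$$
L(\hat w_{n+1})\le L(\hat w_n)+\langle\nabla L(w_n),\Delta\rangle+\beta K^{3/2}\nu\|\Delta\|_2+\tfrac12\beta K\|\Delta\|_2^2 .
$$

Combine the two displays, use $\gamma\beta K\le1$, and maximize over $\|\Delta\|_2$. This yields

$$
L(\hat w_{n+1})+\lambda_{n+1}\|\hat w_{n+1}\|_1\le L(\hat w_n)+\lambda_{n+1}\|\hat w_n\|_1+\tfrac12\gamma\beta^2K^3\nu^2 .
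$$

The $\lambda_n$ are nonincreasing and at least $\lambda$, while $L\ge0$ and $\hat w_0=0$. Iterating and using (3.2), we find $\lambda\|\hat w_\tau\|_1\le L(0)+1$. Hence $\|w_\tau\|_1\le(L(0)+1)/\lambda+\frac12\le R$. There is therefore no exit from $\mathbb B_R$, and (a) applies with $n=N$.

**Step 4. Proof of (c).** Apply Lemma S.1 to the block $a$, with $\lambda=0$. Since $k_NQ_N\le KG^2T^2/N\le K\nu^2\le1$,

$$
\gamma\sum_{n<N}\langle\nabla_af_n(w_n),a_n-u\rangle\le\tfrac12\|u\|_2^2+2g_N\|u\|_1+1 .
$$

The sum $\gamma\sum_{n<\tau}\langle\nabla_aL(w_n)-\nabla_af_n(w_n),a_n-u\rangle$ consists of martingale differences bounded by $4\gamma GR$. By the Azuma–Hoeffding inequality, it is at most $2R\nu\le1$ outside an event of probability $e^{-9\Lambda_0/8}\le\delta$. Convexity in $a$ gives $L(a_n,W_n)-L(u,W_n)\le\langle\nabla_aL(w_n),a_n-u\rangle$. Add the two bounds and divide by $T$. ∎

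## S.4. Proofs for Sections 4 and 5

**Proof of Theorem 4.1.** The excess risk is $\frac12(w-w^*)^\top H(w-w^*)$.

In (a), the vector $w$ vanishes on at least $k$ coordinates where $w^*$ equals $R/(2k)$. The excess risk is thus at least $\frac k2\{R/(2k)\}^2=R^2/(8k)$.

In (b), $L_\lambda$ is strictly convex and invariant under permutations of the coordinates, so its minimizer is a multiple of $\mathbf 1$. Both $\nabla L$ and $S_g$ map multiples of $\mathbf 1$ to multiples of $\mathbf 1$. By induction, every iterate is such a multiple. The same is true in (c), because every stochastic gradient is a multiple of $\mathbf 1$. A multiple of $\mathbf 1$ is either fully dense or zero, and zero has excess risk at least $R^2/4$ in both cases. ∎

**Proof of Corollary 5.1.** The tuning corresponds to $T=\rho^2/\epsilon$, $\lambda=\epsilon/\rho$ and $\theta=\rho/(24\sqrt2\Lambda_0)$. Since $L(0)\le1$, we may take $R=1+2\rho/\epsilon$ in Theorem 3.7.

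**Step 1. Condition (N).** Let $w\in\mathbb B_{2R}$ and $\|\Delta\|_1\le1$. Dots denote derivatives along $w+t\Delta$ at $t=0$. Write $V_l=W_l^\circ+W^{(l)}$ and $z_l=V_lx^{(l-1)}$, and let $\Delta_l$ be the block of $\Delta$ for layer $l$. Then

$$
\dot z_l=\Delta_lx^{(l-1)}+V_l\dot x^{(l-1)},\qquad \ddot z_l=2\Delta_l\dot x^{(l-1)}+V_l\ddot x^{(l-1)},
$$

with $\dot x^{(0)}=\ddot x^{(0)}=0$.

The spectral norm of a matrix is at most its entrywise $\ell_1$ norm. Also $\|\Delta_lx^{(l-1)}\|_2\le1$, because $\|x^{(l-1)}\|_\infty\le1$. Hence

$$
\|\dot x^{(l)}\|_2\le\|\dot z_l\|_2\le1+(\omega+2R)\|\dot x^{(l-1)}\|_2,
$$

$$
\|\ddot x^{(l)}\|_2\le\|\dot z_l\|_2^2+2\|\dot x^{(l-1)}\|_2+(\omega+2R)\|\ddot x^{(l-1)}\|_2 .
$$

By induction, these norms are at most $(2+\omega+R)^{CD}$. The same type of bound follows for the first two derivatives of $h=a^\top x^{(D)}$, and then for those of $f$. Polarization in the directions $(e_i\pm e_j)/2$ bounds every entry of $\nabla^2f$. Thus (N) holds with $G=\beta=\Gamma:=(2+\omega+R)^{CD}$.

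Integrating the bound on $\dot x^{(D)}$ gives $\|x^{(D)}(W)-x^{(D)}(0)\|_2\le\Gamma R$ for $\|W\|_1\le R$. Since $|\psi'|\le1$,

$$
L(u,W)\le L(u,0)+\Gamma R\|u\|_2. \tag{S.9}
$$

**Step 2. Conclusion.** For $C_1$ large enough, $\Gamma R\le P$, and the constant $K$ of Theorem 3.7 is at most $P\Lambda^6$. Condition (3.2) is equivalent to

$$
N\ge T\beta K\qquad\text{and}\qquad N\ge36G^2T^2\Lambda_0\max\{\theta^{-2},K^2,R^2,T\beta^2K^3\}.
$$

Both inequalities hold when $N\ge P^{C_2}\Lambda^{19}$.

The risk is convex in $a$, so Theorem 3.7(c) applies. It gives the support bound, and it bounds the average of $L(a_n,W_n)-L(u,W_n)$ by $(\rho^2/2+4\rho^2+2)/T\le7\epsilon$. Adding (S.9) completes the proof. ∎
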